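# On the monotonicity of $f$-divergences in multivariate scale families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Silvey observed that every $f$-divergence between two centered normal distributions grows when an eigenvalue of $\Sigma_2\Sigma_1^{-1}$ moves away from $1$. Nielsen and Okamura showed that $f$-divergences depend only on these eigenvalues in every elliptical scale family. We ask which families also keep the monotonicity. Among positive, radially nonincreasing densities in dimension $d\ge2$, only the normal family does. No smoothness or moment condition is needed. For $d\ge4$, a single bounded $f$-divergence is monotone only if it takes exactly its normal values. This forces normality unless the divergence is a combination of an $\alpha$-divergence and its reverse. In particular, the total variation distance alone, or the Jensen–Shannon divergence alone, characterizes the normal family. The Hellinger and Kullback–Leibler divergences do not.

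## 1 Introduction

For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, and positive densities $p,q$ on $\mathbb R^d$, write
$$I_f(p:q)=\int p\,f(q/p)\,\mathrm dx .$$
Ali and Silvey [1, Section 6] found that $I_f$ has two features on the centered normal distributions $N(0,\Sigma)$. It is *spectral*: it depends only on the eigenvalues $\lambda_i$ of $\Sigma_2\Sigma_1^{-1}$. It is also *monotone*: it grows as any one $\lambda_i$ moves away from $1$. Thus correcting one mismatched variance never makes the two distributions easier to tell apart.

Nielsen and Okamura [8] call these features together Property P2. They extend the spectral part to all elliptical scale families [8, Proposition 3], and later to transformation models [9]. They treat the monotone part only for normal distributions.

The closest information on the monotone part comes from the Fisher metric of an elliptical family ([7], [9, Section 4]). At $\Sigma=I$ it contains a term $\mathrm{tr}(U)^2$, which obstructs monotonicity for smooth divergences unless its coefficient vanishes. For the Student family with $\nu$ degrees of freedom, the coefficient is $-1/(2(\nu+d+2))$. This is only one scalar condition on the density, and it does not identify the monotone families.

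Our contributions are the following.

- Property P2 characterizes the normal family in every dimension $d\ge2$, and two $\alpha$-divergences suffice (Theorem 2).
- For $d\ge4$, a bounded $f$-divergence is monotone on a family if and only if it equals its normal counterpart (Theorem 1). Outside an explicit class of generators, the family must then be normal (Theorem 3).
- There are non-normal families with exactly the normal Hellinger divergences, and others with exactly the normal Kullback–Leibler divergences (Propositions 1 and 2).

| Divergences assumed monotone | Must the family be normal? |
|---|---|
| All $f$-divergences | Yes, for $d\ge2$ |
| Total variation | Yes, for $d\ge4$ |
| Jensen–Shannon | Yes, for $d\ge4$ |
| Squared Hellinger | No, for every $d$ |
| Kullback–Leibler, its reverse, and Jeffreys | No, for every $d$ |

Section 2 reduces the divergences to spherical averages. Section 3 derives the normal formula from monotonicity. Section 4 contains the characterizations and the examples.

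## 2 The $f$-divergences of a multivariate scale family

### 2.1 Scale families and monotonicity

Throughout, $d\ge2$ and $k=d/2$. The following condition is weaker than Assumption 1(i) of [8].

**Assumption 1.** The family is $p_\Sigma(x)=\det(\Sigma)^{-1/2}g(x^\top\Sigma^{-1}x)$, where $g:(0,\infty)\to(0,\infty)$ is nonincreasing and $\int g(\|x\|^2)\,\mathrm dx=1$.

The family is *normal* if $g(t)=Ce^{-at}$. A superscript $N$ refers to the choice $g(t)\propto e^{-t}$. By [8, Proposition 3],
$$I_f(p_{\Sigma_1}:p_{\Sigma_2})=E_f(\lambda_1,\dots,\lambda_d):=I_f(p_I:p_{\mathrm{diag}(\lambda)}).$$
We call $I_f$ *monotone* if $E_f$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$ in each variable. We shall use only the following consequence:
$$E_f(\lambda_1,\lambda_2,\dots,\lambda_d)\ge E_f(1,\lambda_2,\dots,\lambda_d)\quad\text{for all }\lambda.\tag{M}$$

Let us recall why the normal family is monotone. For $r\in[0,1]$, replace $x_i$ by $\sqrt r\,x_i+\sqrt{1-r}\,\xi$, where $\xi\sim N(0,1)$ is independent. This fixes $N(0,I)$ and changes $\lambda_i$ to $1+r(\lambda_i-1)$. The data processing inequality gives the claim.

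### 2.2 Bounded divergences and their radial kernels

We call $I_f$ *bounded* if $f$ is not affine and both $f(0):=\lim_{u\to0}f(u)$ and $f'(\infty):=\lim_{u\to\infty}f(u)/u$ are finite. In that case set
$$\varphi(u)=f(0)+f'(\infty)u-f(u),\qquad F(m)=\varphi(e^m).$$
The function $\varphi$ is positive, concave and nondecreasing, with $\varphi(0+)=0$ and $\varphi(u)=o(u)$ at infinity.

For total variation, $\varphi(u)=\min(1,u)$. For Jensen–Shannon, $\varphi(u)$ is proportional to $(1+u)\log(1+u)-u\log u$. For $0<\alpha<1$, the choice $\varphi(u)=u^\alpha$ gives
$$D_\alpha(p:q)=1-\int p^{1-\alpha}q^\alpha\,\mathrm dx,$$
which is an $\alpha$-divergence up to normalization and parametrization.

A star refers to the reverse divergence, with generator $f^*(u)=uf(1/u)$. It is again bounded, and $F^*(m)=e^mF(-m)$. Since $E_{f^*}(\lambda)=E_f(1/\lambda_1,\dots,1/\lambda_d)$, condition (M) holds for $f$ if and only if it holds for $f^*$.

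Define the *radial kernel*
$$K(m,c)=\int g(\|x\|^2)\,\varphi\!\left(e^m\frac{g(c\|x\|^2)}{g(\|x\|^2)}\right)\mathrm dx,\qquad m\in\mathbb R,\ c>0.$$
Let $\theta$ be uniform on $S^{d-1}$ and put $a_i=1/\lambda_i$. Polar coordinates give
$$E_f(\lambda)=f(0)+f'(\infty)-\mathbb E\,K\Big(\tfrac12\sum_i\log a_i,\ \sum_i a_i\theta_i^2\Big).\tag{1}$$
The kernel is concave in $e^m$, and $K(m,1)=F(m)$. Jensen's inequality and a dilation give, respectively,
$$K(m,c)\le F(m-k\log c),\tag{2}$$
$$K(m,c)=e^mc^{-k}K^*(-m,1/c).\tag{3}$$

Both $K$ and $K^*$ are nondecreasing in $m$ and nonincreasing in $c$. By (3), $e^{-m}c^kK$ has the opposite monotonicities. Hence **$K$ is locally Lipschitz**. We denote its partial derivatives by $K_m$ and $K_c$.

### 2.3 Spherical averages at a prescribed determinant

For $\eta$ uniform on $S^{n-1}$ and $A$ positive definite, the formula for the volume of an ellipsoid gives
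$$\mathbb E(\eta^\top A\eta)^{-n/2}=(\det A)^{-1/2}.\tag{4}$$
We need a converse. Here and below we use the injectivity of Abel's transform: if $v$ is locally integrable on $[0,\infty)$, $\gamma>0$, and $\int_0^\tau(\tau-y)^{\gamma-1}v(y)\,\mathrm dy=0$ for a.e. $\tau$ in an interval starting at $0$, then $v=0$ a.e. on that interval.

**Lemma 1.** Let $n\ge3$ and $b>0$, and let $\psi$ be locally bounded and measurable on $(0,\infty)$. Suppose that $\Phi(A):=\mathbb E\psi(\eta^\top A\eta)$ vanishes for every non-scalar positive-definite $A$ with $\det A=b^n$. Then $\psi(t)=\kappa(t^{-n/2}-b^{-n/2})$ a.e., for some constant $\kappa$.

*Proof.* **Step 1.** We reduce to smooth $\psi$. Let $B$ be a random matrix with a smooth, compactly supported density on the manifold of positive-definite matrices of determinant one. Choose its law invariant under orthogonal conjugation. Since $B\mapsto B_{11}$ is a submersion, $B_{11}$ has a smooth, compactly supported density on $(0,\infty)$. Thus $\tilde\psi(t)=\mathbb E\psi(tB_{11})$ is smooth.

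For any vector $v$, the variables $v^\top Bv$ and $\|v\|^2B_{11}$ have the same law. Hence, when $\det A=b^n$,
$$\mathbb E\tilde\psi(\eta^\top A\eta)=\mathbb E\,\Phi(A^{1/2}BA^{1/2})=0 .$$
As $B$ concentrates at $I$, we have $\tilde\psi\to\psi$ in $L^1_{\rm loc}$. So we may assume that $\psi$ is smooth.

**Step 2.** Regard $\Phi$ as a function of the eigenvalues $a_1,\dots,a_n$. Apply the rotation field $\eta_i\partial_{\eta_j}-\eta_j\partial_{\eta_i}$ to $\eta_i\eta_j\psi'(\sum_l a_l\eta_l^2)$ and integrate over the sphere. This yields the classical Euler–Poisson–Darboux equations (see [3]):
$$2(a_i-a_j)\,\partial_i\partial_j\Phi=\partial_i\Phi-\partial_j\Phi\qquad(i\ne j).\tag{5}$$

Let $X_i=a_i\partial_i$ and $\mathcal H=\{a:\prod a_i=b^n\}$. The fields $X_i-X_j$ span the tangent spaces of $\mathcal H$. Since $\Phi=0$ on $\mathcal H$, all the $X_i\Phi$ have a common restriction $\ell$ to $\mathcal H$. By (5) and continuity, $X_iX_j\Phi=-\ell/2$ on $\mathcal H$ for $i\ne j$. Taking a third index $l$, we get
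$$(X_i-X_j)\ell=(X_i-X_j)X_l\Phi=0.$$
So $\ell$ is constant. By (4), we can subtract a multiple of $t^{-n/2}-b^{-n/2}$ from $\psi$ to make $\ell=0$. Then $\Phi$ and its gradient vanish on $\mathcal H$.

**Step 3.** Fix $a_3=\dots=a_n=b$. On $a_1>a_2$, equation (5) is a linear hyperbolic equation with smooth coefficients, whose characteristics are parallel to the axes. Its Cauchy data vanish on the strictly decreasing curve $a_1a_2=b^2$, $a_1>b$. By uniqueness for this Cauchy problem, $\Phi=0$ on every rectangle $[s,s']\times[b^2/s',b^2/s]$ with $b<s<s'$.

These rectangles cover $\{a_1>b>a_2>0\}$. By continuity and symmetry, $\Phi(a,b,\dots,b)=0$ for all $a>0$. This says that $\mathbb E\psi(b+(a-b)\eta_1^2)=0$, where $\eta_1^2\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$. The injectivity of Abel's transform gives $\psi=0$ on both sides of $b$. ∎

## 3 Monotone $f$-divergences take their normal values

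**Theorem 1 (Rigidity).** Let Assumption 1 hold and let $I_f$ be bounded. Suppose that $d\ge4$, or that $d\geq 2$ and $I_f=D_\alpha$. The following are equivalent:

1. $I_f$ is monotone;
2. (M) holds;
3. $K=K^N$;
4. $E_f=E_f^N$.

*Proof.* By Section 2, only $2\Rightarrow3$ needs proof. Call $m$ *good* if $m\ne0$, $F$ is differentiable at $m$, and $K$ is differentiable at $(m,c)$ for a.e. $c$. By Rademacher's theorem, almost every $m$ is good.

**Step 1.** We write the first-order condition for (M). Let $m$ be good and let $a_2\cdots a_d=e^{2m}$. At $a_1=1$, the variable $c=\sum a_i\theta_i^2$ has a density. By dominated convergence we can therefore differentiate (1) in $a_1$ at this point. Condition (M) gives
$$\mathbb E\big[\tfrac12K_m(m,c)+\theta_1^2K_c(m,c)\big]=0.$$

Write $\theta=(\theta_1,\sqrt{1-w}\,\eta)$. Here $w=\theta_1^2\sim\mathrm{Beta}(\frac12,k-\frac12)$, and $\eta=(\eta_2,\dots,\eta_d)$ is independent and uniform on $S^{d-2}$. For $t\ne1$, define the locally bounded function
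$$\psi_m(t)=\mathbb E\big[(\tfrac12K_m+wK_c)(m,\,w+(1-w)t)\big].$$
The condition becomes $\mathbb E\psi_m(\sum_{i\ge2}a_i\eta_i^2)=0$. If $d\ge4$, Lemma 1 gives
$$\psi_m(t)=\kappa\,(t^{-(d-1)/2}-e^{-m})\quad\text{a.e.},\tag{6}$$
where $\kappa$ depends on $m$.

If $I_f=D_\alpha$, then $K(m,c)=e^{\alpha m}K(0,c)$. So every $m\ne0$ is good, and $e^{-\alpha m}\psi_m$ does not depend on $m$. Taking $a_2=\dots=a_d=t$ gives (6) with $\kappa=0$, in every dimension $d\ge2$.

Differentiating (4) in $a_1$, with $n=d$, shows that the right side of (6) equals $\mathbb E[wR(w+(1-w)t)]$, where
$$R(c)=d\,\kappa\,(c^{-k-1}-e^{-m}).$$

**Step 2.** We invert the average over $w$. Fix a sign $\sigma$, write $t=1+\sigma\tau$ with $\tau>0$, and set
$$A(y)=K_m(m,1+\sigma y),\qquad B(y)=K_c(m,1+\sigma y)-R(1+\sigma y).$$
With $y=(1-w)\tau$, equation (6) reads
$$\int_0^\tau y^{k-3/2}\Big[\tfrac{\tau}{2}(\tau-y)^{-1/2}A(y)+(\tau-y)^{1/2}B(y)\Big]\mathrm dy=0.$$
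Use $\tau=y+(\tau-y)$ and $(\tau-y)^{1/2}=\frac12\int_y^\tau(\tau-z)^{-1/2}\mathrm dz$. We obtain
$$\int_0^\tau(\tau-y)^{-1/2}\Big[y^{k-1/2}A(y)+\int_0^yz^{k-3/2}\big(B+\tfrac12A\big)(z)\,\mathrm dz\Big]\mathrm dy=0 .$$
The bracket therefore vanishes a.e. So $A$ has a locally absolutely continuous version on $y>0$, and $yA'+kA+B=0$.

We integrate this equation in $x=\sigma y$, using that $A$ is bounded near $0$. For a.e. $x>-1$,
$$K(m,1+x)-F(m)+xK_m(m,1+x)+(k-1)\int_0^xK_m(m,1+y)\,\mathrm dy=\int_0^xR(1+y)\,\mathrm dy.\tag{7}$$

**Step 3.** We show that $\kappa=0$. As $c\to1$, the concave functions $u\mapsto K(\log u,c)$ converge to $\varphi$, which is differentiable at $e^m$. Hence $K_m(m,c)\to F'(m)$. By (7), as $x\to0$ outside a null set,
$$K(m,1+x)=F(m)+\big(R(1)-kF'(m)\big)x+o(x).$$
On the other hand, (2) gives $K(m,1+x)\le F(m)-kF'(m)x+o(x)$. Since $x$ takes both signs, $R(1)=0$. As $m\ne0$, this means $\kappa=0$. Thus the right side of (7) is zero.

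**Step 4.** We prove uniqueness. The normal family satisfies (M), so $K^N$ solves the same equation. Let $\Delta(m,x)$ be the convolution in $m$ of $(K-K^N)(m,1+x)$ with a smooth, compactly supported function. Fix $m_0$. The functions $\Delta$ and $\partial_m\Delta$ are continuous, and by (2) they are bounded on $\{m\le m_0,\ x\ge0\}$. Equation (7) gives
$$U:=\Delta+x\,\partial_m\Delta=(1-k)\int_0^x\partial_m\Delta(m,y)\,\mathrm dy .$$
So there is a least constant $C<\infty$ such that $|U|\le Cx$ on this region. The two expressions for $U$ also give
$$\Delta(m,x)=\int_0^\infty U(m-xy,x)e^{-y}\,\mathrm dy,\qquad\partial_x(x^{k-1}U)=(k-1)x^{k-2}\Delta .$$
The first identity yields $|\Delta|\le Cx$. The second then yields $|U|\le(1-1/k)Cx$. Hence $C=0$ and $\Delta=0$.

This proves $K=K^N$ for $c\ge1$. Applying the same argument to $f^*$ and using (3) proves it for $c\le1$. ∎

## 4 Characterizations of the normal scale family

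Let $T=\|X\|^2$ with $X\sim p_I$, and let $G\sim\mathrm{Gamma}(k,1)$. For $c>1$, put
$$Y_c=\log\frac{g(T)}{g(cT)}\ge0 .$$
Then $K(m,c)=\mathbb EF(m-Y_c)$. In the normal case, $Y_c$ has the law of $(c-1)G$. Let $\mu_c$ be the law of $Y_c$ minus the law of $(c-1)G$, and let
$$\delta_c(\beta)=\int e^{-\beta y}\,\mathrm d\mu_c(y).$$
This function is bounded and analytic on $\operatorname{Re}\beta>0$. We always have $\delta_c(0)=\delta_c(1)=0$, because $\mathbb Ee^{-Y_c}=c^{-k}$. The next lemma shows that three further common zeros force normality.

**Lemma 2.** Let $Z$ be a multiset in the strip $0<\operatorname{Re}\beta<1$, invariant under $\beta\mapsto\bar\beta$ and $\beta\mapsto1-\beta$. Suppose that $Z$ has at least three elements, one of them real. If every $\delta_c$ vanishes on $Z$, with multiplicities, then the family is normal.

*Proof.* **Step 1.** Put $\beta_0=0$ and $\beta_1=1$. By the symmetries of $Z$, we can select $\beta_2,\dots,\beta_n$ from $Z$ as follows.

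- If $\frac12\in Z$, take $n=4$ and $\beta_2=\frac12$.
- Otherwise take $n=5$, $\beta_2$ real, and $\beta_3=1-\beta_2$.

In both cases, choose the last two elements either both real or complex conjugate.

Let $\Psi_j$ be the convolution on $[0,\infty)$ of $e^{-\beta_0y},\dots,e^{-\beta_jy}$. It is a linear combination of functions $y^re^{-\beta_iy}$, with $r$ less than the multiplicity of $\beta_i$. Writing $x=c-1$, we therefore have
$$\mathbb E\Psi_j(Y_c)=\mathbb E\Psi_j(xG),\qquad0\le j\le n.\tag{8}$$
Each $\Psi_j$ is bounded, and $\Psi_j(y)=y^j/j!+O(y^{j+1})$ at $0$.

Moreover, $\Psi_n>0$ on $(0,\infty)$. Indeed, the factors belonging to $\beta_0=0$ and to a conjugate pair $\sigma\pm i\omega$ convolve to $\omega^{-1}\int_0^ye^{-\sigma t}\sin(\omega t)\,\mathrm dt>0$, and all real exponential factors are positive. Also $\Psi_n(\infty)=1/(\beta_1\cdots\beta_n)>0$. Hence $\Psi_n$ is comparable to $\min(y,1)^n$, and (8) gives
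$$\mathbb E\min(Y_c,1)^n=O(x^n)\qquad(x\downarrow0).\tag{9}$$

It follows that
$$\delta_c(\tfrac12)=O(x^5).\tag{10}$$
For $n=4$, the left side is zero. For $n=5$, subtract from $e^{-y/2}$ the combination of $\Psi_0,\dots,\Psi_4$ with the same Taylor polynomial of degree four. The remainder is $O(\min(y,1)^5)$, so (8) and (9) give (10).

**Step 2.** We obtain regularity of $g$. Let $h$ be the square root of the density of $\log T$, so that $h(u)^2\propto e^{ku}g(e^u)$. For $s>0$,
$$\rho(s):=\int h(u)h(u+s)\,\mathrm du=e^{ks/2}\,\mathbb E\exp(-Y_{e^s}/2).$$
By (10), $\rho(s)=\rho^N(s)+O(s^5)$. Now
$$\|h(\cdot+s)-2h+h(\cdot-s)\|_2^2=6-8\rho(s)+2\rho(2s).$$
Divide by $s^4$, let $s\to0$, and use Plancherel's theorem. We find that $h$ lies in the Sobolev space $H^2(\mathbb R)$ and that
$$\|h''\|_2=\|(h^N)''\|_2.\tag{11}$$
A monotone function that equals a continuous function a.e. equals it everywhere. So $g$ and $h$ are $C^1$, and $h'$ is locally absolutely continuous.

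Set $z=h'/h$ and $S=-Tg'(T)/g(T)=k-2z(\log T)$. Then $Y_c/x\to S$ pointwise, so $x^{-j}\Psi_j(Y_c)\to S^j/j!$. For $1\le j<n$, these variables are bounded in $L^{n/j}$ by (9), and we can pass to the limit in (8). For $j=n=4$ we use Fatou's lemma instead. In either case,
$$\mathbb ES^j=\mathbb EG^j\quad(j\le3),\qquad\mathbb ES^4\le\mathbb EG^4 .$$
Consequently the moments $M_j=\int z^jh^2\,\mathrm du$ satisfy
$$M_j=M_j^N\quad(j\le3),\qquad M_4\le M_4^N.\tag{12}$$

**Step 3.** Consider
$$J=\int\Big(h''-\big(z^2+z-\tfrac k2\big)h\Big)^2\mathrm du=\int\big(z'-z+\tfrac k2\big)^2h^2\,\mathrm du .$$
In the normal case $z(u)=(k-e^u)/2$, so $J^N=0$. The quantity $J$ plays the role of Efron's statistical curvature [5] for the location family of $\log T$.

For $j=0,1,2$, we have
$$(z^{j+1}h^2)'=(j+1)z^jhh''+(1-j)z^{j+2}h^2 .$$
By (11) and (12), both $z^{j+1}h^2$ and the terms on the right are integrable. Hence $\int z^jhh''=\frac{j-1}{j+1}M_{j+2}$. Expanding the square gives
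$$J=\|h''\|_2^2+\tfrac13M_4+2M_3+(1-2k)M_2-kM_1+\tfrac{k^2}4 .$$
By (11) and (12), $J\le J^N=0$. Thus $z'=z-k/2$, that is, $k-2z(u)=ae^u$ for a constant $a$. This means $g'/g=-a$. ∎

### 4.1 Property P2 in every dimension

**Theorem 2 (Converse to Ali and Silvey).** Under Assumption 1, for every $d\ge2$, the following are equivalent:

1. every $f$-divergence is monotone;
2. $D_\alpha$ and $D_{\alpha'}$ satisfy (M) for some $\alpha,\alpha'\in(0,1)$ with $\alpha'\notin\{\alpha,1-\alpha\}$;
3. the family is normal.

*Proof.* We know that $3\Rightarrow1\Rightarrow2$. Assume 2, and apply Theorem 1 to $D_\alpha$, $D_{\alpha'}$ and their reverses. Then every $\delta_c$ vanishes on the set $\{\alpha,1-\alpha,\alpha',1-\alpha'\}$. This set has at least three elements, so Lemma 2 applies. ∎

### 4.2 A single divergence

Call a bounded divergence *exceptional* if it equals $aD_\alpha+bD_{1-\alpha}$ for some $\alpha\in(0,1)$ and $a,b\ge0$. Equivalently, $\varphi(u)=au^\alpha+bu^{1-\alpha}$. Total variation and Jensen–Shannon are not exceptional.

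**Theorem 3.** Let Assumption 1 hold with $d\ge4$, and let $I_f$ be bounded and not exceptional. Then $I_f$ satisfies (M) if and only if the family is normal.

*Proof.* Suppose that (M) holds on a non-normal family. We show that $I_f$ is exceptional. By Theorem 1,
$$F*\mu_c=0\quad\text{and}\quad F^**\mu_c=0\qquad\text{for all }c>1.$$
By Lemma 2, some $\delta_{c_0}$ is not identically zero. We analyze these convolution equations by Carleman's method of one-sided transforms [2].

**Step 1.** Define
$$L_+(\beta)=\int_0^\infty F(m)e^{-\beta m}\,\mathrm dm,\qquad L_-(\beta)=-\int_{-\infty}^0F(m)e^{-\beta m}\,\mathrm dm .$$
The abscissa of convergence $b_+$ of $L_+$ lies in $[0,1]$. The function
$$H_c=(F1_{[0,\infty)})*\mu_c=-(F1_{(-\infty,0)})*\mu_c$$
is supported in $[0,\infty)$ by the first expression and bounded by the second. Its Laplace transform $\widehat H_c$ is therefore analytic on $\operatorname{Re}\beta>0$. For $\operatorname{Re}\beta>b_+$ we have $\delta_cL_+=\widehat H_c$. Taking $c=c_0$ continues $L_+$ meromorphically to $\operatorname{Re}\beta>0$.

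Landau's theorem states that the Laplace transform of a nonnegative function is singular at its finite abscissa of convergence [10, Chapter II]. So if $b_+>0$, then $b_+$ is a pole. Since $F(m)=o(e^m)$, we have $(\beta-1)L_+(\beta)\to0$ as $\beta\downarrow1$. Therefore $b_+<1$.

The same reasoning applies to $F^*$, and $L_+^*(\beta)=-L_-(1-\beta)$. Thus $L_-$ converges on $\operatorname{Re}\beta<b_-$, where $b_-=1-b_+^*\in(0,1]$. The second expression for $H_c$ gives $\delta_cL_-=\widehat H_c$ on $0<\operatorname{Re}\beta<b_-$.

Hence $L_+$ and $L_-$ are restrictions of one meromorphic function $L$ on $\mathbb C$. Its poles satisfy $0<b_-\le\operatorname{Re}\beta\le b_+<1$.

**Step 2.** Let $Z$ contain each $\beta$ with multiplicity equal to the larger of the pole orders of $L$ at $\beta$ and at $1-\beta$. For every $c$, both $\delta_c(\beta)L(\beta)$ and $\delta_c(\beta)L(1-\beta)$ are analytic on $\operatorname{Re}\beta>0$. So every $\delta_c$ vanishes on $Z$.

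The multiset $Z$ has the symmetries required in Lemma 2. If it is nonempty, it contains the real point $b_+$. Since the family is not normal, $Z$ has at most two elements. Therefore $L$ has at most two simple poles, at real points $\alpha$ and $1-\alpha$, or else one double pole at $\frac12$.

**Step 3.** Let $Q$ be the sum of the principal parts of $L$, and fix $0<\varepsilon<b_-$. The entire function $L-Q$ is bounded outside the strip $\varepsilon<\operatorname{Re}\beta<1$.

On $\operatorname{Re}\beta>\varepsilon/2$ it equals $\widehat H_{c_0}/\delta_{c_0}-Q$, which is a quotient of bounded analytic functions. By the theorem of F. and R. Nevanlinna [4, Chapter 2], $\log|L-Q|$ has a positive harmonic majorant there. Harnack's inequality shows that this majorant is $O(1+|\beta|^2)$ in the strip. By the Phragmén–Lindelöf principle, $L-Q$ is bounded in the strip too. It tends to zero as $\beta\to+\infty$, so $L=Q$ by Liouville's theorem.

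Inverting $L_+$ and $L_-$, we find that on all of $\mathbb R$ either
$$F(m)=ae^{\alpha m}+be^{(1-\alpha)m}\ \ (\alpha\ne\tfrac12)\qquad\text{or}\qquad F(m)=(a+bm)e^{m/2}.$$
Positivity of $F$ gives $a,b\ge0$ in the first case, and $a>0$, $b=0$ in the second. Thus $I_f$ is exceptional. ∎

The error of the optimal test between $p$ and $q$ with equal priors is $\frac12\int\min(p,q)$. So in every non-normal family satisfying Assumption 1 with $d\ge4$, there is a pair for which setting one eigenvalue $\lambda_i$ to $1$ strictly *lowers* this error.

### 4.3 The special case of the Hellinger divergence

The next example shows that Theorem 3 needs exceptions, and that one $\alpha$-divergence is not always enough in Theorem 2.

**Proposition 1.** The scale family with standard density proportional to $(1+\|x\|^4)^{-(d+2)/2}$ satisfies
$$\int\sqrt{p_{\Sigma_1}p_{\Sigma_2}}\,\mathrm dx=\frac{\det(\Sigma_1)^{1/4}\det(\Sigma_2)^{1/4}}{\det\big(\frac{\Sigma_1+\Sigma_2}2\big)^{1/2}} .$$
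Its Hellinger divergence is therefore the normal one, and is monotone.

*Proof.* Take $\varphi(u)=\sqrt u$ and $g(t)\propto(1+t^2)^{-k-1}$. We have
$$(1+t^2)(1+c^2t^2)=t^2\big[(ct-1/t)^2+(1+c)^2\big].$$
Put $v=1/t$, and then use the Cauchy–Schlömilch substitution $y=v-c/v$:
$$K(0,c)\propto\int_0^\infty\frac{\mathrm dv}{[(v-c/v)^2+(1+c)^2]^{(k+1)/2}}=\int_0^\infty\frac{\mathrm dy}{[y^2+(1+c)^2]^{(k+1)/2}}\propto(1+c)^{-k}.$$
Since $K(0,1)=1$, we get $K(m,c)=e^{m/2}\big(\frac{1+c}2\big)^{-k}=K^N(m,c)$. The claim follows from (1) and the normal formula. ∎

This example is in the spirit of Laha's density proportional to $1/(1+x^4)$ [6]. The ratio of two independent variables with that density is Cauchy, as it is for centered normal variables.

### 4.4 The special case of the Kullback–Leibler divergence

**Proposition 2.** For every $d$, some non-normal family satisfying Assumption 1 has the normal Kullback–Leibler divergences. Its Kullback–Leibler, reverse Kullback–Leibler and Jeffreys divergences are therefore monotone.

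*Proof.* Let $g\propto e^{-V}$ with $V(t)=t+\operatorname{Re}(\zeta t^{1+i\omega})$, where $\omega>0$, $\zeta\in\mathbb C$ and $|\zeta|\le\frac12$. Uniformly in $\omega$,
$$\int_0^\infty t^{k+i\omega}e^{-V(t)}\mathrm dt=\Gamma(k+1+i\omega)-\tfrac{\zeta}{2}\Gamma(k+2+2i\omega)-\tfrac{\bar\zeta}{2}\Gamma(k+2)+O(|\zeta|^2).$$
The Gamma function decays exponentially on vertical lines. So for large $\omega$, the third term dominates the rest on the circle $|\zeta|=\omega^{-2}$. The integral then has winding number $-1$ along this circle, and it vanishes at some $\zeta$ inside. This $\zeta$ is nonzero because $\Gamma$ has no zeros, so the family is not normal. Also $V'\ge1-|\zeta|\,|1+i\omega|>0$, so Assumption 1 holds.

For this choice, $\mathbb ET^{1+i\omega}=0$. Integration by parts gives $k=\mathbb E[TV'(T)]=\mathbb ET$. Hence $\mathbb EV(cT)=kc$ for all $c>0$. With $a_i=1/\lambda_i$, polar coordinates give
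$$D_{\rm KL}(p_I:p_{\mathrm{diag}(\lambda)})=k\Big(\mathbb E\sum_ia_i\theta_i^2-1\Big)-\frac12\sum_i\log a_i=\frac12\sum_i(a_i-1-\log a_i),$$
which is the normal formula. ∎

**Remark.** Two refinements remain open. We do not know whether Theorem 3 holds for $d=2,3$. For the exceptional divergences with $\alpha\ne\frac12$, we do not know whether a non-normal family can take the normal values.

## References

[1] S. M. Ali and S. D. Silvey. A general class of coefficients of divergence of one distribution from another. *J. Roy. Statist. Soc. Ser. B* 28 (1966), 131–142.

[2] T. Carleman. *L'intégrale de Fourier et questions qui s'y rattachent*. Almqvist & Wiksell, 1944.

[3] B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.

[4] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[5] B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.* 3 (1975), 1189–1242.

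[6] R. G. Laha. An example of a nonnormal distribution where the quotient follows the Cauchy law. *Proc. Natl. Acad. Sci. USA* 44 (1958), 222–223.

[7] A. F. S. Mitchell. The information matrix, skewness tensor and $\alpha$-connections for the general multivariate elliptic distribution. *Ann. Inst. Statist. Math.* 41 (1989), 289–304.

[8] F. Nielsen and K. Okamura. On the $f$-divergences between densities of a multivariate location or scale family. arXiv:2204.10952, 2022.

[9] F. Nielsen and K. Okamura. Group invariance of $f$-divergences and the Fisher–Rao distance. arXiv:2606.25790, 2026.

[10] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
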